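\documentclass[10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\barV}{\bar{\mathcal{V}}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\col}{col}

\title{Stability of Data-Driven Predictive Control via Approximate Koopman Embeddings:\\ Trading Data for Embedding Error}
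\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven model predictive control (MPC) on raw input-output data of a nonlinear system has recently been analyzed through approximate Koopman embeddings. That analysis assumes an unquantified smallness condition and concludes practical stability. We sharpen both parts for a convex variant of the scheme. For plants satisfying quadratic stabilizability and detectability bounds, and for a suitable horizon, an explicit condition on the data and the embedding error gives exponential convergence on a sublevel set, up to a term linear in the offsets. The embedding need not be controllable or observable, and a small embedding offset can be removed if the residual is smooth. We then relate the tolerable proportional error to the amount of data. Let $d$ be the lifted dimension plus the number of input entries of a trajectory. For fixed horizons and system constants, $\ell_1$ regularization with $l\ge4d$ designed trajectories tolerates an error of order $\min\{1,\sqrt{\ln(l/d)/d}\}$ if experiments are available in all lifted directions, and loses at most a factor $O(\sqrt{\ln d})$ otherwise. On a family of multi-input plants, no deterministic method improves this order. On the same family, one-step schemes with a fixed horizon, prescribed experiments and a prescribed quadratic regularizer cannot exceed order $1/\sqrt d$ with any amount of data. For a synchronous generator at a nondegenerate equilibrium, small-amplitude data yield local exponential stability.
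\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation and Background}

Willems' fundamental lemma~\cite{willems} expresses the finite trajectories of a controllable linear time-invariant (LTI) system as linear combinations of recorded ones. Predictive controllers that optimize over these combinations~\cite{coulson} are practically stabilizing for LTI systems with small output noise~\cite{berberich,bongard,inherent}. The representation remains exact for nonlinear systems that have an exact Koopman linear embedding~\cite{shang}.

Taghieh and Park~\cite{source}, whose work is the starting point of this paper, allow an embedding residual bounded by a proportional term plus an offset $c_0$. They read it as output noise of size $\bar\epsilon$. Their Theorem~4 states that the scheme of~\cite{berberich} is practically exponentially stable if $c_{\rm pe}\bar\epsilon$ is small enough, where $c_{\rm pe}$ is an inverse measure of excitation. Their Theorem~7 states an ultimate bound that depends on $c_0$ but not on the proportional term. Three questions remain. Can the equilibrium itself be reached? How small must the error be? Can more data make up for a worse embedding?

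Two other lines of work bear on these questions. The first is \emph{model-based}. MPC with a learned surrogate is asymptotically or exponentially stabilizing under sufficiently small proportional errors~\cite{schimperna}, also for input-output models~\cite{bold}, and Koopman-based output feedback with guarantees is developed in~\cite{strasser}. These methods first build a model, and nonlinear surrogates lead to nonlinear programs. The second line concerns \emph{misspecified linear features} in learning. There an approximation error is amplified by $\sqrt d$ in dimension $d$ unless many more queries are made~\cite{du,lattimore}; see~\cite{beyond} for least squares. We establish a closed-loop counterpart of this trade-off. It is realized by the $\ell_1$ regularizer of~\cite{coulson}, which is known to protect against column-wise data errors~\cite{huang} and to act as an atomic norm~\cite{kladtke}.

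Our contributions are the following. (i)~For stabilizable and detectable plants, we prove a regional stability theorem with an explicit threshold, valid for every regularizing norm, together with a cost bound relative to the optimum of the nonlinear plant (Theorem~\ref{thm:main}). For stabilizable and detectable embeddings with a smooth residual, a small offset does not prevent exact convergence (Corollary~\ref{cor:embedding}). (ii)~For proportional errors, a known lifting and freely chosen experiments, we construct libraries for which the threshold involves no excitation constant and improves with the library size (Theorem~\ref{thm:design}). (iii)~On a family of multi-input plants, we show that the resulting rate is optimal among all deterministic methods (Theorem~\ref{thm:optimal}). We also show that one-step schemes with prescribed experiments and a prescribed quadratic regularizer, including that of~\cite{source}, fall short of it by a factor of up to order $\sqrt d$ at any fixed horizon (Theorem~\ref{thm:barrier}).

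\subsection{Notation}

The Euclidean and spectral norms are written $\norm{\cdot}$, and $\norm{x}_P^2:=x^\top Px$. Vectors and matrices are stacked by $\col(\cdot)$, and bold letters denote signals stacked over a time window. For $l>d$ we put
\[
\psi(l,d):=\min\Big\{1,\sqrt{\ln(l/d)/d}\Big\}.
\]

\section{Generator Model and General Setting}\label{sec:model}

We recall the example of~\cite{source} and then fix the general class of systems.

\subsection{Continuous-Time Dynamics}

The flux-decay model of a generator on an infinite bus is
\begin{subequations}\label{eq:gen}
\begin{align}
\dot\delta&=\tilde\omega,\\
M\dot{\tilde\omega}&=T_M-D_g\tilde\omega-\mu_1E'_q\sin\delta,\\
T'_{d0}\dot E'_q&=E_{fd}-\mu_2E'_q+\mu_3\cos\delta,
\end{align}
\end{subequations}
with rotor angle $\delta$, speed deviation $\tilde\omega$, transient voltage $E'_q$ and positive constants. The input is the torque $T_M$. The outputs are $\tilde\omega$ and the power $\mu_1E'_q\sin\delta$. We fix an equilibrium $(\delta_s,0,E_s)$, so that $\mu_2E_s=E_{fd}+\mu_3\cos\delta_s$.

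\subsection{Discrete-Time Formulation}

In deviation variables, the Euler discretization of~\eqref{eq:gen} with step $\Delta t>0$ is an instance of
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\qquad y_k=g(x_k,u_k),
\end{equation}
with $x_k\in\R^n$, $u_k\in\calU\subseteq\R^m$ and $y_k\in\R^p$. From now on, \eqref{eq:sys} is any system that satisfies the following.

\begin{assumption}[Operating Domain]\label{ass:domain}
The maps $f,g$ are defined on $\R^n\times\calU$ and vanish at $(0,0)$. The set $\calU$ is closed, convex and contains $0$. An operating domain $\calX\subseteq\R^n$ containing $0$ is given.
\end{assumption}

A trajectory of length $j$ is \emph{admissible} if $(x_k,u_k)\in\calX\times\calU$ at each of its $j$ steps. Invariance of $\calX$ is not assumed. The stage cost is $\ell_k:=\norm{u_k}^2+\norm{y_k}^2$. Other positive definite weights reduce to this one by a linear change of input and output coordinates.

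\section{Analysis of Approximate Koopman Embeddings}\label{sec:koopman}

\subsection{Definition and Removal of the Offset}

\begin{definition}[Approximate Embedding]\label{def:embedding}
A map $\Phi:\R^n\to\R^{n_z}$ with $\Phi(0)=0$ and matrices $A,B,C,D$ form an \emph{$(\epsilon,c_0)$-embedding} if, with $z:=\Phi(x)$ and $v:=\col(z,u)$, the residual
\[
r(x,u)=\begin{bmatrix}e\\ \eta\end{bmatrix}:=
\begin{bmatrix}\Phi(f(x,u))-Az-Bu\\ g(x,u)-Cz-Du\end{bmatrix}
\]
satisfies $\norm{r(x,u)}\le\epsilon\norm{v}+c_0$ on $\calX\times\calU$.
\end{definition}

An embedding in the sense of~\cite[Definition~2]{source} has this form with $\epsilon=\epsilon_A+\epsilon_B+\epsilon_C$. We measure the state by $\norm{z}$, which bounds $\norm{x}$ whenever the lifting contains the state. The offset is regarded as irreducible in~\cite{source}. For smooth residuals, an interpolation argument of Landau type converts it into a proportional error.

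\begin{lemma}[Removal of the Offset]\label{lem:offset}
Consider an $(\epsilon,c_0)$-embedding with $c_0>0$ and $\norm{x}\le\norm{\Phi(x)}\le c_\Phi\norm{x}$ on $\calX$. Let $\Lambda>0$ and $h:=\sqrt{2c_0/\Lambda}$. Suppose that the ball $\norm{\col(x,u)}\le h$ lies in $\calX\times\calU$ and that $r$ has a $\Lambda$-Lipschitz derivative on it. Then the same lifting and matrices form a $(c_\Phi\epsilon+\sqrt{2\Lambda c_0},\,0)$-embedding.
\end{lemma}

\begin{proof}
Let $\xi=\col(x,u)$, so that $\norm{\xi}\le\norm{v}\le c_\Phi\norm{\xi}$. If $\norm{\xi}\ge h$, then $c_0\le(c_0/h)\norm{v}$. Otherwise write $\xi=t\xi'$ with $\norm{\xi'}=h$ and $0\le t<1$. Since $r(0)=0$, the error of linear interpolation is $\norm{r(\xi)-t\,r(\xi')}\le\Lambda h^2t(1-t)/2$. Hence
\[
\norm{r(\xi)}\le(c_\Phi\epsilon+c_0/h+\Lambda h/2)\norm{\xi}.
\]
Both cases give the claim, as $c_0/h+\Lambda h/2=\sqrt{2\Lambda c_0}$.
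\end{proof}

\begin{remark}[When the Offset Persists]\label{rem:offset}
The system $x_{k+1}=c_0\tanh(2x_k/c_0)$, $y_k=x_k$, has a stable $(0,c_0)$-embedding with $\Phi(x)=x$, $A=B=D=0$, $C=1$ and $\Lambda c_0=4$. Every nonzero trajectory tends to a point of modulus larger than $0.9c_0$. Thus the smallness of $\Lambda c_0$ in Corollary~\ref{cor:embedding} cannot be dropped, and without it an ultimate bound of order $c_0$ is the best possible.
\end{remark}

\subsection{An Embedding for the Synchronous Generator}

In the seven-dimensional embedding of~\cite{source}, the angle is an unobservable mode with eigenvalue one. We use the linearization instead.

\begin{lemma}\label{lem:gen}
Consider the discretized generator, and suppose that
\begin{equation}\label{eq:nondeg}
\sin\delta_s\ne0,\qquad E_{fd}\cos\delta_s+\mu_3\cos2\delta_s\ne0.
\end{equation}
There is $c_g>0$ such that, for every $R\in(0,1]$, the lifting $\Phi(x)=x$ and the Jacobians at the equilibrium form a controllable and observable $(c_gR,0)$-embedding on $\calX=\{\norm{x}\le R\}$.
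\end{lemma}

\begin{proof}
The nonlinear terms are smooth and do not involve $u$, so $\norm{r}\le c_g\norm{x}^2$ for $\norm{x}\le1$. The vector $B$ spans the speed axis. Moreover, $A_{12}=\Delta t$, $A_{32}=0$ and $A_{31}=-\Delta t\,\mu_3\sin\delta_s/T'_{d0}\ne0$, which gives controllability.

Let $\xi$ be an eigenvector of $A$ with $C\xi=0$. Then $\xi_2=0$ and $E_s\xi_1\cos\delta_s+\xi_3\sin\delta_s=0$, so $\xi_1\ne0$. The first row of $A$ forces the eigenvalue to be one, and the third then gives $\mu_3\xi_1\sin\delta_s+\mu_2\xi_3=0$. Hence $\mu_2E_s\cos\delta_s-\mu_3\sin^2\delta_s=0$, which contradicts~\eqref{eq:nondeg}.
\end{proof}

\section{Stability and Error Tolerance of Data-Driven MPC}\label{sec:mpc}

\subsection{Data-Driven Representation}

Fix a past length $T\ge1$ and a horizon $L>T$. Put $N:=T+L$ and $d:=n_z+mN$. Along an admissible trajectory of length $N$,
\begin{equation}\label{eq:stack}
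\mathbf y=\calO z_0+\calT\mathbf u+\calS\mathbf r,
\end{equation}
where $\calO=\col(C,\dots,CA^{N-1})$ and $\calT,\calS$ are block lower triangular. Let $S:=\norm{\calS}\le1+\sum_{j=0}^{N-2}\norm{CA^j}$ and $\bar\epsilon_0:=S\sqrt N c_0$. Then
\begin{equation}\label{eq:noise}
\norm{\calS\mathbf r}\le S\epsilon\norm{\mathbf v}+\bar\epsilon_0.
\end{equation}
Split $\calO=\col(\calO_P,\calO_F)$ after $T$ block rows. We always take $T$ so that $\calO_F=K\calO_P$ for some matrix $K$. By the Cayley--Hamilton theorem, $T\ge n_z$ suffices.

The \emph{seed} of an admissible trajectory of length $N$ is $\zeta:=\col(z_0,\mathbf u)\in\R^d$. A \emph{library} consists of $l$ such trajectories, for instance the windows of one long experiment. Their inputs, outputs, initial lifted states and vectors $\calS\mathbf r$ form the columns of $U$, $Y$, $Z$ and $E$, so that
\begin{equation}\label{eq:data}
Y=\calO Z+\calT U+E.
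\end{equation}

\begin{definition}[Coverage and Residual Gain]\label{def:coverage}
Let $\norm{\cdot}_\star$ be a norm on $\R^l$. A number $\kappa>0$ is a \emph{coverage constant} of the library if every seed $\zeta$ equals $\col(Z,U)\alpha$ for some $\alpha$ with $\norm{\alpha}_\star\le\kappa\norm{\zeta}$. The \emph{residual gain} is $\nu:=\max\{\norm{E\alpha}:\norm{\alpha}_\star\le1\}$.
\end{definition}

Coverage quantifies the lifted excitation of~\cite{shang}. For the Euclidean norm and $\col(Z,U)$ of full row rank, one can take $\kappa=\norm{\col(Z,U)^\dagger}$, which is $\sqrt{c_{\rm pe}}$ for a minimal embedding. If $\bar\epsilon$ bounds each output discrepancy, then $\nu\le\sqrt{Nl}\,\bar\epsilon$ for this norm.

\subsection{From Representation to Closed-Loop Stability}

Choose $\lambda>0$, a terminal weight $q\ge1$ and an integer $1\le s\le L-T$. Let $q_k=1$ for $k<L-T$ and $q_k=q$ otherwise. At times $t=0,s,2s,\dots$ the controller solves
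\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\alpha,\sigma}\ &\sum_{k=0}^{L-1}q_k\big(\norm{\hat u_k}^2+\norm{\hat y_k}^2\big)
+\frac{\lambda\norm{\alpha}_\star^2}{\kappa^2}+\frac{\norm{\sigma}^2}{\lambda}\\
\text{s.t. }&\hat{\mathbf u}=U\alpha,\qquad \hat{\mathbf y}=Y\alpha+\sigma,\\
&(\hat u_k,\hat y_k)=(u_{t+k},y_{t+k}),\quad -T\le k<0,\\
&\hat u_k\in\calU,\quad 0\le k<L,
\end{align}
\end{subequations}
and applies $\hat u_0,\dots,\hat u_{s-1}$ from any minimizer. Compared with the scheme in~\cite{source,berberich}, the terminal equality is replaced by a weight, the nonconvex bound on $\sigma$ is dropped, and the norm is arbitrary. The reciprocal scaling of the two regularizers appears in~\cite{inherent}. The problem is convex and needs only input-output measurements online.

Let $J:=\sum_{k<L}q_k\ell_k$ be the cost of an input sequence on the \emph{nonlinear} system. Let $V(x)$ be its infimum over $\calU^L$ from the initial state $x$.

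\begin{assumption}[Detectability and Stabilizability]\label{ass:plant}
There are a function $W$ and constants $a\in(0,1]$, $\gamma,\varrho,\barV>0$ and $b\ge0$ such that:
\begin{enumerate}
\item[(a)] $a\norm{z}^2\le W(x)\le\gamma\norm{z}^2$ on $\R^n$, and every admissible step satisfies
\[
W(x_{k+1})\le W(x_k)-a\norm{v_k}^2+\ell_k+b^2;
\]
\item[(b)] $V(x)\le\gamma\norm{z}^2+Lb^2$ whenever $\norm{z}\le\varrho$;
\item[(c)] $W(x)\le2\barV$ implies $x\in\calX$.
\end{enumerate}
\end{assumption}

For $b=0$, parts (a) and (b) are quadratic versions of the conditions in~\cite{grimm}. Part (c) selects the region. Write $J_j:=\sum_{k<j}q_k\ell_k$. Summing (a) along an admissible trajectory of length $j\le L$ gives
\begin{equation}\label{eq:energy}
W(x_j)+a\sum_{k=0}^{j-1}\norm{v_k}^2\le W(x_0)+J_j+Lb^2.
\end{equation}
Define
\begin{equation}\label{eq:constants}
\begin{aligned}
\Gamma&:=\max\{2\gamma,\,T,\,\barV/\varrho^2\},&\theta&:=a/(4\Gamma),\\
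\chi&:=q(1+\norm{K}^2),&\lambda^*&:=a\theta/(28T\chi).
\end{aligned}
\end{equation}

\begin{assumption}[Sufficient Horizon]\label{ass:horizon}
There is $\vartheta\in[0,\theta/4]$ such that every admissible trajectory of length $L$ with $\Omega:=W(x_0)+J+Lb^2\le2\barV$ satisfies
\[
V(x_s)\le J-\sum_{k<s}\ell_k+\vartheta\Omega+Lb^2.
\]
\end{assumption}

Neither assumption involves $A,B,C,D$. The next lemma shows that the second one holds for long horizons, and that both follow from standard properties of the embedding.

\begin{lemma}[Verification of the Assumptions]\label{lem:verify}
(a) If Assumption~\ref{ass:plant} holds, $q=s=1$ and $L\ge1/(2\theta^2)$, then Assumption~\ref{ass:horizon} holds with $\vartheta=\gamma/(aL)$.

For (b) and (c), let $R>0$ be such that $\norm{\Phi(x)}\le R$ implies $x\in\calX$ and $\norm{u}\le R$ implies $u\in\calU$. Let $\barV$ be any level allowed by Assumption~\ref{ass:plant}(c), for instance $aR^2/2$.

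(b) Let the embedding be stabilizable and detectable. There are $a,\gamma,c$, depending only on its matrices, such that, if $\epsilon\le1/c$ and $c_0\le R/c$, then Assumption~\ref{ass:plant} holds for $q=1$ and all $L$, with $\varrho=R/c$ and $b=c\,c_0$.

(c) Let the embedding be controllable and observable, $T=s=n_z$ and $L\ge2n_z$. There are $a,\gamma,c$, depending only on its matrices and $L$, such that, if $q\ge c/\theta$, $\epsilon\le1/(c\sqrt q)$ and $c_0\le R/c$, then both assumptions hold with $\varrho=R/c$ and $b=c\sqrt q\,c_0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:verify}.
\end{proof}

Our Lyapunov function adds to $V+W$, as used in~\cite{grimm}, a linearly weighted window sum of the kind used in~\cite{bold}:
\begin{align*}
\calV_t&:=V(x_t)+W(x_t)+H_t,\\
H_t&:=\frac{a}{2T}\sum_{j=1}^{T}(T+1-j)\norm{v_{t-j}}^2.
\end{align*}
Let $P_t:=\sum_{j=1}^T\norm{v_{t-j}}^2$. Then $\frac{a}{2T}P_t\le H_t\le\frac a2P_t$ and
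\begin{equation}\label{eq:window}
H_{t+1}-H_t=\tfrac a2\norm{v_t}^2-\tfrac{a}{2T}P_t.
\end{equation}
If $\norm{z_t}\le\varrho$, Assumption~\ref{ass:plant} gives
\begin{equation}\label{eq:upper}
\calV_t\le\Gamma\big(\norm{z_t}^2+P_t/T\big)+Lb^2.
\end{equation}
This also holds if $\norm{z_t}>\varrho$ and $\calV_t\le\barV$, because $\barV\le\Gamma\varrho^2$.

\begin{theorem}[Stability with an Explicit Threshold]\label{thm:main}
Let \eqref{eq:sys} have an $(\epsilon,c_0)$-embedding and satisfy Assumptions~\ref{ass:domain}--\ref{ass:horizon}. Let the library have coverage constant $\kappa$ and residual gain $\nu$. Suppose that
\begin{equation}\label{eq:threshold}
\kappa\nu+S\epsilon\le\lambda\le\lambda^*
\end{equation}
and $\Delta:=Lb^2+\bar\epsilon_0^2/\lambda\le\theta\barV/7$. If the trajectory at times $-T,\dots,-1$ is admissible and $\calV_0\le\barV$, then \eqref{eq:mpc} is always solvable, the closed loop is admissible, and
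\begin{equation}\label{eq:decay}
a\norm{z_t}^2\le2(1-\theta)^{\lfloor t/s\rfloor}\calV_0+10\Delta/\theta,\qquad t\ge0.
\end{equation}
If $b=c_0=0$, then $z_t\to0$ exponentially and
\begin{equation}\label{eq:performance}
\sum_{t=0}^\infty\ell_t\le V(x_0)+\Big(\frac{\lambda}{2\lambda^*}+\frac{9\vartheta}{8\theta}\Big)\calV_0.
\end{equation}
\end{theorem}

For $q=1$, the term $V(x_0)$ is at most the optimal infinite-horizon cost of the nonlinear plant. The proof shows that a minimizer of~\eqref{eq:mpc} is nearly optimal on that plant, in the spirit of the open-loop cost bounds of~\cite{huang}. It uses no continuity of $f$ or $V$.

\begin{proof}
Consider a decision time, labeled $0$, with an admissible past and $\calV:=\calV_0\le\barV$. Then $x_0\in\calX$. Write $V=V(x_0)$, $\tau:=2T/a\ge2$ and
\[
\mu:=\chi\tau\lambda=\frac{\theta\lambda}{14\lambda^*}.
\]
Since $\theta\le1/4$, we have $\mu\le1/56$ and $\Delta\le\barV/28$. By~\eqref{eq:energy} and $P_0\le\tau H_0$, every admissible continuation of length $j\le L$ satisfies
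\begin{equation}\label{eq:vbound}
\lambda\sum_{k=-T}^{j-1}\norm{v_k}^2\le\mu\big(\calV+J_j-V+Lb^2\big).
\end{equation}

\noindent\textbf{Step 1: Feasibility.}
Take an input sequence with $J\le V+\iota$, where $0<\iota\le\barV/2$. By induction on $j$, \eqref{eq:energy} gives $W(x_j)\le\calV+\iota+\Delta\le2\barV$, so the continuation is admissible. Together with the past, it has a seed of norm at most $\norm{\mathbf v}$. Choose $\alpha$ for this seed as in Definition~\ref{def:coverage}, and put $\sigma:=\mathbf y-Y\alpha=\calS\mathbf r-E\alpha$. This pair is feasible, with
\[
\norm{\alpha}_\star\le\kappa\norm{\mathbf v},\qquad
\norm{\sigma}\le\lambda\norm{\mathbf v}+\bar\epsilon_0
\]
by \eqref{eq:noise} and \eqref{eq:threshold}. Its cost is at most $J+3\lambda\norm{\mathbf v}^2+2\bar\epsilon_0^2/\lambda$. The objective is coercive and the feasible set is closed, so a minimizer exists. Using~\eqref{eq:vbound} and letting $\iota\to0$, we bound the optimal value by
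\begin{equation}\label{eq:Vhat}
\hat V\le V+3\mu(\calV+Lb^2)+2\bar\epsilon_0^2/\lambda.
\end{equation}

\noindent\textbf{Step 2: Cost on the nonlinear plant.}
Consider the response of~\eqref{eq:sys} to the whole input sequence of a minimizer $(\alpha,\sigma)$. Let $j\in\{1,\dots,L\}$ be maximal with $x_0,\dots,x_{j-1}\in\calX$. Let $\mathbf r$ and $\mathbf v$ contain the true values at times $-T,\dots,j-1$ and zeros afterwards, so that \eqref{eq:noise} holds. Put $\tilde{\mathbf y}:=\calO z_{-T}+\calT\hat{\mathbf u}+\calS\mathbf r$. By causality, $\tilde{\mathbf y}$ is the true output up to time $j-1$. By~\eqref{eq:data},
\[
\tilde{\mathbf y}-\hat{\mathbf y}=\calO(z_{-T}-Z\alpha)+\calS\mathbf r-E\alpha-\sigma.
\]
The first $T$ blocks on the left vanish, and $[-K\ \ I]\calO=0$. The remaining blocks therefore equal $[-K\ \ I](\calS\mathbf r-E\alpha-\sigma)$. If $\hat J$ denotes the predicted cost without the regularizers, then $\nu\le\lambda/\kappa$ gives
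\[
\sqrt{J_j}\le\sqrt{\hat J}+\sqrt\chi\Big(\frac\lambda\kappa\norm{\alpha}_\star+\norm{\sigma}+\lambda\norm{\mathbf v}+\bar\epsilon_0\Big).
\]
The Cauchy--Schwarz inequality, followed by \eqref{eq:vbound}, \eqref{eq:Vhat} and $4\chi\lambda\le2\mu$, yields
\begin{align*}
J_j&\le(1+4\chi\lambda)\big(\hat V+\lambda\norm{\mathbf v}^2+\bar\epsilon_0^2/\lambda\big)\\
&\le(1+2\mu)\big(V+4\mu\calV+\mu(J_j-V)+3\Delta\big).
\end{align*}
We solve for $J_j-V$, using $V\le\calV$ and $\mu\le1/56$:
\begin{equation}\label{eq:near}
J_j\le V+7\mu\calV+4\Delta.
\end{equation}
Consequently,
\begin{equation}\label{eq:Omega}
W(x_0)+J_j+Lb^2\le\tfrac98\calV+5\Delta\le2\barV.
\end{equation}
By~\eqref{eq:energy}, $x_j\in\calX$, so maximality forces $j=L$. The whole response is admissible, and $\Omega\le\frac98\calV+5\Delta$.

\noindent\textbf{Step 3: Descent.}
Assumption~\ref{ass:horizon}, \eqref{eq:near} and $\vartheta\le1/16$ give
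\begin{equation}\label{eq:Vdescent}
V(x_s)\le V-\sum_{k<s}\ell_k+\big(7\mu+\tfrac98\vartheta\big)\calV+\tfrac{85}{16}\Delta.
\end{equation}
Add Assumption~\ref{ass:plant}(a) and \eqref{eq:window}, each summed over $s$ steps. The stage costs cancel and $7\mu+\frac98\vartheta\le\theta$, so
\[
\calV_s\le(1+\theta)\calV-\tfrac a2\big(\norm{z_0}^2+P_0/T\big)+\tfrac{101}{16}\Delta.
\]
By~\eqref{eq:upper}, the subtracted term is at least $2\theta(\calV-\Delta)$. Hence
\[
\calV_s\le(1-\theta)\calV+7\Delta\le\barV,
\]
and the argument repeats at time $s$. Thus $\calV_{is}\le(1-\theta)^i\calV_0+7\Delta/\theta$. For $is\le t<(i+1)s$, \eqref{eq:energy} and \eqref{eq:Omega} give $a\norm{z_t}^2\le\frac98\calV_{is}+5\Delta$, which implies~\eqref{eq:decay}. If $\Delta=0$, summing \eqref{eq:Vdescent} over all decision times gives~\eqref{eq:performance}.
\end{proof}

\begin{corollary}[Exact Convergence Despite an Offset]\label{cor:embedding}
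Let the embedding be stabilizable and detectable, and let $R$ and $a$ be as in Lemma~\ref{lem:verify}. There are a tuning $(T,L,q,s,\lambda)$ and a constant $c$, depending only on $(A,B,C,D)$, such that the following hold from every admissible past with $\calV_0\le aR^2/2$.
\begin{enumerate}
\item[(a)] If $\kappa\nu+\epsilon+c_0/R\le1/c$, then $z_t$ converges exponentially to the ball of radius $c\,c_0$.
\item[(b)] If Lemma~\ref{lem:offset} applies and $\kappa\nu+c_\Phi\epsilon+\sqrt{2\Lambda c_0}\le1/c$, then $x_t\to0$ exponentially.
\end{enumerate}
For a controllable and observable embedding, one may take $T=s=n_z$ and any $L\ge2n_z$, with constants that also depend on $L$.
\end{corollary}

\begin{proof}
Take $T=n_z$ and $\barV=aR^2/2$. With $\varrho$ from Lemma~\ref{lem:verify}, the constant $\theta$ does not depend on $R$. Choose $L,q,s$ by parts (a) and (b), or by part (c), of that lemma, and put $\lambda=\lambda^*$. Then $\Delta$ is a fixed multiple of $c_0^2$, and Theorem~\ref{thm:main} gives (a). For (b), apply (a) to the parameters from Lemma~\ref{lem:offset}, which leaves $\kappa$ and $\nu$ unchanged.
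\end{proof}

\begin{remark}[Relation to the Earlier Statements]
Stabilizability and detectability are not listed in~\cite[Theorem~4]{source}, but some such hypothesis is needed. The system $x_{1,k+1}=u_k$, $x_{2,k+1}=2x_{2,k}$, $y_k=x_{1,k}$ has an exact embedding and cannot be stabilized. Also, the proof of~\cite[Theorem~7]{source} ends by replacing the argument of an increasing bound with a smaller one, which monotonicity does not justify. We use neither statement. Corollary~\ref{cor:embedding}(a) proves a bound of that type for~\eqref{eq:mpc}, and its order is optimal by Remark~\ref{rem:offset}.
\end{remark}

\subsubsection*{Application to the Synchronous Generator}

Assume \eqref{eq:nondeg} and let $0$ be interior to $\calU$. Take $T=s=3$, any $L\ge6$, and $c$ from Corollary~\ref{cor:embedding}. Fix $R\le1$ with $[-R,R]\subseteq\calU$ and $c_gR\le1/(2c)$. Following the scaling idea of~\cite{depersis}, start at the equilibrium and apply $h\bar u$, where $h>0$ and the Hankel matrix of $\bar u$ with $N+3$ rows has full row rank. Use the windows of length $N$ as the library. They are admissible for small $h$.

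As $h\to0$, the matrix $\col(Z,U)/h$ tends to its counterpart for the linearization. That counterpart has full row rank by controllability and~\cite[Corollary~2]{willems}. For any fixed norm, we can thus take $\kappa=O(1/h)$, while $\nu=O(h^2)$. For all small $h$, Corollary~\ref{cor:embedding}(a) applies with $c_0=0$. By \eqref{eq:upper} and \eqref{eq:decay}, the equilibrium is locally exponentially stable, on a neighborhood that does not depend on $h$.

\subsection{Larger Tolerance via $\ell_1$ Regularization}

Condition \eqref{eq:threshold} still depends on the data through $\kappa\nu$. We now control this product by design. For a library with nonzero seeds $\zeta_1,\dots,\zeta_l$, let
\begin{equation}\label{eq:l1}
\norm{\alpha}_\star:=\sum_{i=1}^l\norm{\zeta_i}\,|\alpha_i|,
\end{equation}
and put $G:=\sqrt N\,(1+\norm{[A\ \ B]})^{N}$.

\begin{theorem}[Tolerable Error and Library Size]\label{thm:design}
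Let \eqref{eq:sys} have an $(\epsilon,0)$-embedding with $\epsilon\le1$ and at least one nonzero seed. For the norm \eqref{eq:l1}, the following hold.
\begin{enumerate}
\item[(a)] For every integer $k\ge1$, some library of at most $4\binom{d+k-1}{k}$ trajectories has coverage constant $\kappa=7\sqrt{1+d/k}$.
\item[(b)] Suppose that every unit vector of $\R^d$ is a positive multiple of a seed. For every $l\ge3d$, some library of at most $l$ trajectories has coverage constant $\kappa=5/\psi(l,d)$.
\end{enumerate}
The chosen seeds depend only on the set of all seeds. In both cases, \eqref{eq:threshold} holds with $\lambda=\lambda^*$ whenever
\begin{equation}\label{eq:tolerance}
\epsilon\le\frac{\lambda^*}{2SG\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Along an admissible trajectory, $\norm{z_{j+1}}\le(1+\norm{[A\ \ B]})\norm{v_j}$. Induction gives $\norm{\mathbf v}\le G\norm{\zeta}$. By~\eqref{eq:noise}, the $i$-th column of $E$ has norm at most $SG\epsilon\norm{\zeta_i}$. Hence $\nu\le SG\epsilon$, whatever the library size. Since $G\kappa\ge1$, \eqref{eq:tolerance} implies \eqref{eq:threshold}.

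Write $\bar\zeta:=\zeta/\norm{\zeta}$. A number $\kappa$ is a coverage constant if every $\bar\zeta$ lies in the convex hull of the points $\pm\kappa\bar\zeta_i$. By separation, it suffices that
\begin{equation}\label{eq:dual}
|\xi^\top\bar\zeta|\le\kappa\max_i|\xi^\top\bar\zeta_i|
\end{equation}
for all $\xi\in\R^d$ and all nonzero seeds $\zeta$.

\noindent\textbf{Part (a).}
We follow Barvinok's tensor argument. By~\cite[Lemma~3.1]{barvinok}, a compact set $\mathcal C$ in a space of dimension $d_k$ has a subset $\mathcal C_0$ of at most $4d_k$ points with $\max_{\mathcal C}|\varphi|\le3\sqrt{d_k}\max_{\mathcal C_0}|\varphi|$ for every linear functional $\varphi$. Let $\mathcal C$ be the closure of the set of tensors $\bar\zeta^{\otimes k}$. It lies in the symmetric tensors, which have dimension $d_k=\binom{d+k-1}{k}$.

The quantity $\max_{\mathcal C}|\varphi|$ is a norm on the dual of the span of $\mathcal C$. We may therefore replace the points of $\mathcal C_0$ by nearby tensors $\bar\zeta_i^{\otimes k}$, at the cost of replacing $3$ by $4$. Choosing $\varphi(\bar\zeta^{\otimes k})=(\xi^\top\bar\zeta)^k$ gives \eqref{eq:dual} with constant
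\[
(4\sqrt{d_k})^{1/k}\le4\sqrt{\mathrm e\,(1+d/k)}\le7\sqrt{1+d/k}.
\]

\noindent\textbf{Part (b).}
We use a block construction as in~\cite{kochol}. Let $k:=\min\{d,\lfloor\log_3(l/d)\rfloor\}$, so that $k\ge1$ and $k\ge d\,\psi(l,d)^2/2.2$. Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. On the unit sphere of each block, choose a maximal $1$-separated set. It has at most $3^k$ points, by comparing volumes. Every unit vector of the block has inner product at least $1/2$ with one of them. Choose seeds in these directions; there are at most $d\,3^k\le l$.

Every $\xi$ has a block of norm at least $\norm{\xi}/\sqrt{\lceil d/k\rceil}$. Hence \eqref{eq:dual} holds with constant $2\sqrt{2d/k}\le5/\psi(l,d)$.
\end{proof}

\begin{remark}[Interpretation of the Design]
The hypothesis of (b) holds if $\Phi(x)=x$ and the origin is interior to $\calX\times\calU$. Part (a) holds for every lifting, however badly conditioned. It gives $\kappa=O(\sqrt d)$ with $4d$ trajectories and $\kappa\le10$ with $4^d$ trajectories. For any $l\ge4d$, the choice $k=\lfloor\ln(l/4)/\ln d\rfloor$ gives $\kappa=O(\sqrt{\ln d}/\psi(l,d))$.

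The constants $\lambda^*,S,G$ have no explicit dependence on dimension. They do depend on the horizons, on matrix norms and on Assumption~\ref{ass:plant}, and they are conservative. The design requires knowledge of the set of seeds, hence of $\Phi$, and the ability to choose initial states offline.
\end{remark}

\subsection{Optimality and the Limit of Quadratic Regularization}

Let $\calP(m,\epsilon)$ be the family of plants
\begin{equation}\label{eq:family}
x_{k+1}=2x_k+\phi(u_k),\qquad y_k=x_k,
\end{equation}
where $\calX=\R$, $\calU$ is the closed unit ball of $\R^m$, and $\phi$ is smooth with $|\phi(u)-Bu|\le\epsilon\norm{u}$ for some unit row vector $B$. Each has an $(\epsilon,0)$-embedding with $\Phi(x)=x$. For $T=s=1$ and $L=2$, we have $N=3$ and $d=3m+1$.

We will use the Chernoff bound for a standard Gaussian vector $\xi\in\R^m$:
\begin{equation}\label{eq:chernoff}
\Prob\big(\norm{\xi}\le\rho\sqrt m\big)\le(\rho\sqrt{\mathrm e})^m,\qquad0<\rho<1.
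\end{equation}

\begin{theorem}[Optimal Order of the Tolerable Error]\label{thm:optimal}
There is an absolute constant $c_*\in(0,1/2]$ such that the following hold for all $m\ge1$, $d=3m+1$ and $l\ge3d$.
\begin{enumerate}
\item[(a)] Let $\epsilon\le c_*\psi(l,d)$. With a fixed tuning and at most $l$ fixed experiments of length three, the scheme \eqref{eq:mpc}, \eqref{eq:l1} steers every plant in $\calP(m,\epsilon)$ exponentially to zero whenever $|x_{-1}|,\norm{u_{-1}},|x_0|\le1/5$.
\item[(b)] Let $\epsilon\ge20\,\psi(l,d)$. Consider any deterministic method that observes at most $3l$ transitions, at adaptively chosen states and inputs, and then applies a causal feedback with values in $\calU$. For some plant in $\calP(m,\epsilon)$, the closed loop from $x_{-1}=1/10$, $u_{-1}=0$, $x_0=1/5$ diverges.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (a).}
Take $q=32$, $W(x)=x^2/8$, $a=1/8$, $\gamma=17$, $\varrho=1/4$, $\barV=1$ and $b=0$. Here $\ell_k=\norm{v_k}^2$. Since $|\phi(u)|\le\frac32\norm{u}$, we have $W(x_{k+1})\le\frac{25}{32}\ell_k\le\ell_k-a\norm{v_k}^2$. If $|x|\le1/4$, the intermediate value theorem along the direction $B^\top$ gives an input with $\norm{u}\le4|x|$ and $\phi(u)=-2x$. Hence $V(x)\le17x^2$, and Assumption~\ref{ass:plant} holds.

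If $\Omega\le2$, then $32x_1^2\le2$. So $|x_1|\le1/4$ and $V(x_1)\le17x_1^2\le J-\ell_0$, which is Assumption~\ref{ass:horizon} with $\vartheta=0$.

With $K=\col(2,4)$, the numbers $\lambda^*,S,G$ are absolute constants. The set of seeds is $\R\times\calU^3$ for every plant, and the stated initial conditions give $\calV_0\le1$. Apply Theorems~\ref{thm:design}(b) and~\ref{thm:main} with $c_*:=\lambda^*/(10SG)$.

\noindent\textbf{Part (b).}
If $\psi(l,d)=1$, the family contains $\phi=0$ and the claim is clear. Otherwise, run the method on $\phi=0$ through its experiments and the first $l$ closed-loop steps. It uses at most $4l$ nonzero inputs $u^i$. We find a direction almost orthogonal to all of them by the classical Gaussian argument for polytopes with few vertices~\cite{gluskin}.

\v{S}id\'ak's inequality~\cite{sidak} states that $\Prob(\max_i|X_i|\le h)\ge\prod_i\Prob(|X_i|\le h)$ for centered, jointly Gaussian $X_i$. Take $X_i=\xi^\top u^i/\norm{u^i}$ and $h^2=2\ln(8l/m)$. Since $\Prob(|X_i|>h)\le\mathrm e^{-h^2/2}$,
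\[
\Prob\big(\max_i|X_i|\le h\big)\ge\Big(1-\frac{m}{8l}\Big)^{4l}\ge2^{-m}.
\]
By~\eqref{eq:chernoff}, $\Prob(\norm{\xi}\le0.3\sqrt m)<2^{-m}$. Some $\xi$ therefore has $\max_i|X_i|\le h$ and $\norm{\xi}>0.3\sqrt m$. Put $B:=\xi^\top/\norm{\xi}$. From $m\ge d/4$ and $\ln(32l/d)\le4.2\ln(l/d)$, we obtain
\[
\frac{|Bu^i|}{\norm{u^i}}\le\frac{h}{0.3\sqrt m}<20\,\psi(l,d)\le\epsilon.
\]
Choose a smooth function $\beta:\R^m\to[0,1]$ that equals one at each $u^i$ and is supported in the open cone $\{|Bu|<\epsilon\norm{u}\}$. Then $\phi(u):=(1-\beta(u))Bu$ defines a plant in $\calP(m,\epsilon)$, and it vanishes at every input used so far.

On this plant, the method receives the same observations and makes the same decisions. Thus $x_l=2^l/5>2$. Afterwards $x_{k+1}\ge2x_k-1$, so $x_k\to\infty$.
\end{proof}

In particular, for $21/\sqrt d\le\epsilon\le c_*$, the number of trajectories needed for this task is $d\exp(\Theta(d\epsilon^2))$. The next theorem shows that the choice of regularizer matters.

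\begin{theorem}[Limit of Quadratic Regularization]\label{thm:barrier}
Let $N=T+L$ be arbitrary and $\epsilon\ge8^{2N^2+1}/\sqrt m$. Prescribe the initial states and inputs of any finite set of experiments, a library of windows of length $N$ from them with $U$ of full row rank, and a matrix $\Pi\succ0$. Then there are two plants in $\calP(m,\epsilon)$ with the following property. For every common tuning of \eqref{eq:mpc} with $s=1$ and $\norm{\cdot}_\star=\norm{\cdot}_\Pi$, the origin is unstable for at least one of the two closed loops, whose state includes the past window. This remains true if one adds terminal equality constraints and the bound $\norm{\sigma_k}_\infty\le\bar\epsilon(1+\norm{\alpha}_1)$ with $\bar\epsilon>0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

\begin{remark}[Improvement over the Quadratic Scheme]
For~\eqref{eq:family}, the $n_z$-step scheme of~\cite{source} is a one-step scheme, so Theorem~\ref{thm:barrier} covers it. At a fixed horizon and with prescribed experiments, no refinement of its analysis can certify an error beyond order $1/\sqrt d$, however many data are recorded. By Theorem~\ref{thm:optimal}(a), the $\ell_1$ scheme tolerates order $\sqrt{\ln d/d}$ with $d^2$ trajectories, and an error independent of $d$ with exponentially many.
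\end{remark}

\section{Conclusion}\label{sec:conclusion}

For stabilizable and detectable plants with an approximate Koopman embedding, we gave an explicit regional stability condition for a convex data-driven MPC scheme. A small offset of a smooth residual can be converted into a proportional error, so it need not prevent exact convergence. With $\ell_1$ regularization and designed experiments, additional data increase the tolerable proportional error. On a family of multi-input plants, the rate is optimal among deterministic methods and is not attained by one-step schemes with prescribed experiments and a prescribed quadratic regularizer. For general liftings, our upper and lower bounds differ by at most a factor $O(\sqrt{\ln d})$. The guarantee for the generator is local, and we do not certify its whole operating range.

\appendices

\section{Proof of Lemma~\ref{lem:verify}}\label{app:verify}

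\noindent\textbf{Part (a).}
By~\eqref{eq:energy} and $W(x_L)\ge a\norm{z_L}^2$, we have $a\sum_{k=1}^L\norm{z_k}^2\le\Omega$. Hence some $j\in\{1,\dots,L\}$ satisfies
\[
\norm{z_j}^2\le\frac{\Omega}{aL}\le\frac{2\Gamma\varrho^2}{aL}=\frac{\varrho^2}{2\theta L}\le\varrho^2.
\]
From $x_1$, apply $u_1,\dots,u_{j-1}$ and then the first $L-j+1$ inputs of a nearly optimal sequence for $x_j$. This gives
\[
V(x_1)\le J-\ell_0+V(x_j)\le J-\ell_0+\frac{\gamma\Omega}{aL}+Lb^2.
\]
Finally, $\gamma/(aL)\le1/(8\theta L)\le\theta/4$.

\noindent\textbf{Part (b).}
Below, $c_1,c_2$ denote constants that may change from line to line and depend only on the matrices. The constant $c\ge1$ is chosen last and sufficiently large.

Take $F$ and $P\succ0$ such that $A-FC$ has $P$-norm $\rho<1$. On an admissible step,
\[
z_{k+1}=(A-FC)z_k+(B-FD)u_k+Fy_k+e_k-F\eta_k.
\]
Hence $\norm{z_{k+1}}_P\le(\rho+c_1\epsilon)\norm{z_k}_P+c_1(\sqrt{\ell_k}+c_0)$. For $\epsilon\le1/c$, Young's inequality gives a fixed $\rho_1<1$ with
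\[
\norm{z_{k+1}}_P^2\le\rho_1\norm{z_k}_P^2+c_2(\ell_k+c_0^2).
\]
The function $W:=\norm{z}_P^2/(2c_2)$ therefore satisfies
\[
W(x_{k+1})\le\rho_1W(x_k)-\tfrac12\norm{u_k}^2+\ell_k+c_0^2.
\]
This is Assumption~\ref{ass:plant}(a) for suitable $a,\gamma$ and any $b\ge c_0$.

Next, take $F'$ and $P'\succ0$ such that $A+BF'$ has $P'$-norm less than one, and apply $u_k=F'z_k$. As long as $\norm{v_k}\le R$, the step is admissible and $\norm{z_{k+1}}_{P'}\le\rho_2\norm{z_k}_{P'}+c_1c_0$ with a fixed $\rho_2<1$. If $\norm{z_0},c_0\le R/c$, induction gives $\norm{v_k}\le c_2(\rho_2^k\norm{z_0}+c_0)\le R$ for all $k$. Thus $\ell_k\le c_2(\rho_2^{2k}\norm{z_0}^2+c_0^2)$. Summing proves Assumption~\ref{ass:plant}(b), with $\gamma$ independent of $L$.

\noindent\textbf{Part (c).}
Constants may now depend on $L$, but not on $q$. We keep $W$ from part (b). Let $\norm{z_0}\le R/c$. Apply the least-norm input that steers the linear system $(A,B)$ from $z_0$ to zero in $n_z$ steps, followed by zeros. Induction gives $\norm{v_k}\le c_1(\norm{z_0}+c_0)\le R$ for $k<L$, so the trajectory is admissible. Its output differs from that of the linear system by at most $c_1(\epsilon\norm{z_0}+c_0)$, and the latter vanishes for $k\ge n_z$. Since $q\epsilon^2\le1$,
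\begin{equation}\label{eq:deadbeat}
\sum_{k<n_z}\ell_k+q\sum_{k=n_z}^{L-1}\ell_k\le\gamma\norm{z_0}^2+Lb^2
\end{equation}
for a suitable $\gamma$. As $L-T\ge n_z$, this proves Assumption~\ref{ass:plant}(b).

Now take an admissible trajectory with $\Omega\le2\barV$, and put $j:=L-T$ and $\Sigma:=\sum_{k=j}^{L-1}\ell_k$. For $j\le k<L$, we have $\norm{v_k}\le c_1(\norm{z_j}+\sqrt\Sigma+c_0)$. Observability over these $n_z$ steps then gives $\norm{z_j}\le c_1(\sqrt\Sigma+\epsilon\norm{z_j}+c_0)$. We absorb the middle term and use $q\Sigma\le J$ and $qc_0^2\le b^2$:
\[
\norm{z_j}^2\le\frac{c_2\Omega}{q}\le\frac{c_2\varrho^2}{2\theta q}\le\varrho^2.
\]
From $x_s$, apply $u_s,\dots,u_{j-1}$ and then the first $2n_z$ inputs of the above steering sequence for $x_j$. This sequence has length $L$, and only its last $n_z$ steps carry the weight $q$. By~\eqref{eq:deadbeat}, its cost is at most $J-\sum_{k<s}\ell_k+\gamma c_2\Omega/q+Lb^2$. Assumption~\ref{ass:horizon} follows with $\vartheta=\gamma c_2/q\le\theta/4$. \qed

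\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

We construct two plants with opposite input gains whose data have the same Gram matrix
\[
\mathcal G:=\col(U,Y)\,\Pi^{-1}\col(U,Y)^\top.
\]

\noindent\textbf{Step 1: Linear conditions.}
Let $u^i$ be the distinct nonzero inputs of the experiments. Put $\bar u^i:=u^i/\norm{u^i}$ and $\phi_i:=\phi(u^i)/\norm{u^i}$. By~\eqref{eq:family}, $Y=Y_0+Y_\phi$, where the free response $Y_0$ does not depend on $\phi$ and $Y_\phi$ is linear in $(\phi_i)$. The plants $\phi$ and $-\phi$ have the same $\mathcal G$ if
\[
Y_\phi\,\Pi^{-1}\col(U,Y_0)^\top=0.
\]
This is a linear system of rank $k\le N^2(m+1)\le2N^2m$. We write it as $\sum_i\phi_ia_i=0$ with vectors $a_i$ that span $\R^k$. If $k=0$, take $\phi(u)=Bu$ for any unit $B$ and go to Step~3.

\noindent\textbf{Step 2: A nearly linear solution.}
By Lewis' lemma~\cite{lewis}, after an invertible change of coordinates in $\R^k$ we have $a_i=w_i\hat a_i$ with $w_i\ge0$, $\norm{\hat a_i}=1$ and $\sum_iw_i\hat a_i\hat a_i^\top=I$. In particular, $\sum_iw_i=k$. Consider the zonotope
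\[
\calK:=\Big\{\sum_ih_ia_i:\ |h_i|\le1\Big\}.
\]
Its support function is $\sum_iw_i|\hat a_i^\top y|\le\sqrt k\norm{y}$, so $\calK$ lies in the ball of radius $\sqrt k$. For an index set $\mathcal I$ of size $k$, let $w_{\mathcal I}$ be the product of its weights and $\det_{\mathcal I}\in[-1,1]$ the determinant of its vectors $\hat a_i$. The volume formula for zonotopes and the Cauchy--Binet formula give the known estimate~\cite{ball}
\[
\operatorname{vol}(\calK/2)=\sum_{\mathcal I}w_{\mathcal I}\,|{\det}_{\mathcal I}|\ge\sum_{\mathcal I}w_{\mathcal I}\,{\det}_{\mathcal I}^2=1.
\]
Take a maximal family of disjoint translates of $\calK/2$ centered in the ball of radius $\sqrt{2k}$. They lie in a ball of radius $(\sqrt2+\frac12)\sqrt k$, whose volume is at most $((\sqrt2+\frac12)\sqrt{2\pi\mathrm e})^k\le8^k$. Hence at most $8^k$ translates of $\calK$ cover the ball of radius $\sqrt{2k}$.

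Let $\xi\in\R^m$ be standard Gaussian and $X:=\sum_i(\xi^\top\bar u^i)a_i$. The map $\xi\mapsto X$ is the product of the matrix with columns $\sqrt{w_i}\hat a_i$, of spectral norm one, and the matrix with rows $\sqrt{w_i}(\bar u^i)^\top$, of Frobenius norm $\sqrt k$. So $\mathbb E\norm{X}^2\le k$, and $\Prob(\norm{X}\le\sqrt{2k})\ge1/2$.

Anderson's inequality~\cite{anderson} states that translating an origin-symmetric convex set does not increase its measure under a centered Gaussian law. Therefore $\Prob(X\in\calK)\ge8^{-k}/2$. For $\rho:=8^{-2N^2}/4$, the right side of~\eqref{eq:chernoff} is smaller than this. We can thus fix $\xi$ with $X\in\calK$ and $\norm{\xi}>\rho\sqrt m$.

With $B:=\xi^\top/\norm{\xi}$, there are numbers $h_i$ such that
\[
\sum_i(B\bar u^i-h_i)a_i=0,\qquad|h_i|\le\frac1{\rho\sqrt m}\le\frac\epsilon2.
\]
Choose smooth functions $\beta_i:\R^m\to[0,1]$ with disjoint supports, with $\beta_i(u^i)=1$, and with $\beta_i(u)=0$ for $\norm{u}\le\norm{u^i}/2$. Set
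\[
\phi(u):=Bu-\sum_ih_i\norm{u^i}\beta_i(u).
\]
Then $\phi$ and $-\phi$ define plants in $\calP(m,\epsilon)$ with the same $\mathcal G$. Near the origin they equal $Bu$ and $-Bu$.

\noindent\textbf{Step 3: No common stabilizing feedback.}
Drop the inequality constraints for a moment. Since $U$ has full row rank and $\sigma$ is free, the problem is feasible for every past window, also with terminal equalities. It is a strictly convex quadratic program, so its minimizer is linear in that window. For small windows this minimizer satisfies the dropped inequalities, and hence is the unique solution of the full problem.

The least value of $\norm{\alpha}_\Pi^2$ subject to $\col(U,Y)\alpha=w$ is $w^\top\mathcal G^\dagger w$, for $w$ in the range of $\mathcal G$. The optimal input thus depends on the data only through $\mathcal G$. Near the origin, both plants are therefore controlled by the same law
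\[
u_t=\sum_{j=1}^T(F_ju_{t-j}+F'_jx_{t-j}).
\]
For real $\omega\ge2$, let $F(\omega):=\sum_jF_j\omega^{-j}$, $F'(\omega):=\sum_jF'_j\omega^{-j}$ and
\[
p_\pm(\omega):=\det\begin{bmatrix}\omega-2&\mp B\\-F'(\omega)&I-F(\omega)\end{bmatrix}.
\]
The first row shows that $p_+(2)=-p_-(2)$. Both functions tend to $+\infty$ as $\omega\to\infty$, so one of them has a zero $\omega_0\ge2$. The corresponding linear closed loop has a nonzero solution $(x_t,u_t)=\omega_0^t(\bar x,\bar u)$. Arbitrarily small multiples of it solve the nonlinear closed loop until they leave a fixed neighborhood of the origin. The origin is therefore unstable. \qed

\begin{thebibliography}{99}

\bibitem{willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, pp.~325--329, 2005.

\bibitem{coulson}
J.~Coulson, J.~Lygeros, and F.~D\"orfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Proc. European Control Conf.}, 2019, pp.~307--312.

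\bibitem{berberich}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~4, pp.~1702--1717, 2021.

\bibitem{bongard}
J.~Bongard, J.~Berberich, J.~K\"ohler, and F.~Allg\"ower, ``Robust stability analysis of a simple data-driven model predictive control approach,'' arXiv:2103.00851, 2021.

\bibitem{inherent}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Stability in data-driven MPC: An inherent robustness perspective,'' arXiv:2205.11859, 2022.

\bibitem{shang}
X.~Shang, J.~Cort\'es, and Y.~Zheng, ``Willems' fundamental lemma for nonlinear systems with Koopman linear embedding,'' arXiv:2409.16389, 2024.

\bibitem{source}
A.~Taghieh and S.~Park, ``Stability guarantees for data-driven predictive control of nonlinear systems via approximate Koopman embeddings,'' arXiv:2603.17089, 2026.

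\bibitem{schimperna}
I.~Schimperna, K.~Worthmann, M.~Schaller, L.~Bold, and L.~Magni, ``Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework,'' arXiv:2505.05951, 2025.

\bibitem{bold}
L.~Bold, I.~Schimperna, K.~Worthmann, and J.~K\"ohler, ``Exponential stability of data-driven nonlinear MPC based on input/output models,'' arXiv:2603.16808, 2026.

\bibitem{strasser}
R.~Str\"asser, J.~Berberich, M.~Schaller, K.~Worthmann, and F.~Allg\"ower, ``Koopman meets input-output data: Data-driven output-feedback control of nonlinear systems with closed-loop guarantees,'' arXiv:2606.07758, 2026.

\bibitem{du}
S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang, ``Is a good representation sufficient for sample efficient reinforcement learning?'' in \emph{Proc. ICLR}, 2020.

\bibitem{lattimore}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz, ``Learning with good feature representations in bandits and in RL with a generative model,'' arXiv:1911.07676, 2019.

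\bibitem{beyond}
``Beyond least squares: Uniform approximation and the hidden cost of misspecification,'' arXiv:2612.22499, 2026.

\bibitem{huang}
L.~Huang, J.~Zhen, J.~Lygeros, and F.~D\"orfler, ``Robust data-enabled predictive control: Tractable formulations and performance guarantees,'' arXiv:2105.07199, 2021.

\bibitem{kladtke}
M.~Kl\"adtke and M.~Schulze~Darup, ``On data usage and predictive behavior of data-driven predictive control with 1-norm regularization,'' arXiv:2505.22307, 2025.

\bibitem{grimm}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Model predictive control: For want of a local control Lyapunov function, all is not lost,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~5, pp.~546--558, 2005.

\bibitem{depersis}
C.~De~Persis and P.~Tesi, ``Designing experiments for data-driven control of nonlinear systems,'' arXiv:2103.16509, 2021.

\bibitem{barvinok}
A.~Barvinok, ``Thrifty approximations of convex bodies by polytopes,'' arXiv:1206.3993, 2012.

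\bibitem{kochol}
M.~Kochol, ``Constructive approximation of a ball by polytopes,'' \emph{Math. Slovaca}, vol.~44, pp.~99--105, 1994.

\bibitem{gluskin}
E.~D. Gluskin, ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,'' \emph{Math. USSR-Sb.}, vol.~64, pp.~85--96, 1989.

\bibitem{sidak}
Z.~\v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, pp.~626--633, 1967.

\bibitem{lewis}
D.~R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol.~63, pp.~207--212, 1978.

\bibitem{ball}
K.~Ball, ``Shadows of convex bodies,'' \emph{Trans. Amer. Math. Soc.}, vol.~327, pp.~891--901, 1991.

\bibitem{anderson}
T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, pp.~170--176, 1955.

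\end{thebibliography}

\end{document}
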